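# A Short Proof of Adaptivity for the Discrepancy Principle in Conditional Moment Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the adaptive rates that Tan and Syrgkanis (2026) established for the discrepancy principle in conditional moment models. Their result covers four estimators, each analyzed separately: Regularized DeepIV (RDIV), the Tikhonov Regularized Adversarial Estimator (TRAE), and their iterated versions. We show that all four satisfy the same approximate optimality inequality in the energy norm of the Tikhonov functional. The rates then follow from Cauchy–Schwarz and a scalar quadratic inequality. We recover every strong- and weak-error bound under the original assumptions, and the only probabilistic tool is a standard localization lemma. Because the source condition enters only in the last step, the argument also shows that the adaptive doubly robust estimator is asymptotically normal when just one of its two nuisance functions satisfies a source condition.

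## 1 Introduction

Nonparametric instrumental variable regression (Newey and Powell, 2003) and related problems in causal inference ask for a function $h_0$ satisfying
$$
\mathbb E[h_0(X)\mid Z]=r_0(Z).
$$
Tikhonov regularization stabilizes this ill-posed equation, but the right penalty depends on the unknown smoothness of $h_0$. Tan and Syrgkanis (2026), henceforth TS, lower the penalty along a geometric grid until an empirical residual reaches the noise level. Their main result is that, over a stated range of smoothness, this rule attains the rates available when the smoothness is known. They prove it for RDIV (Li et al., 2024), TRAE (Bennett et al., 2023), and the iterated version of each (TS, Theorems 3.7, 3.10, 3.15 and 3.19).

The four proofs in TS share a brief selection step, their Theorem 3.1. It assumes error bounds at every grid point above an oracle point, and observes that the search stops no later than that point. The work lies in establishing those bounds and showing that the oracle point is accepted. TS do this one estimator at a time, through fourteen lemmas, four corollaries, and two excess-loss lemmas from Bennett et al. (2023).

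We do this work once, in the norm $\|u\|_\lambda^2=\|\mathcal Tu\|^2+\lambda\|u\|^2$, where $\mathcal T$ is the conditional expectation operator. Three observations make this possible.

First, increments of the adversarial loss obey the same bound as increments of the RDIV loss. Iterated TRAE therefore needs no theory of its own. Its two propagation bounds, its second convexity argument, and the imported excess-loss lemmas all drop out.

Second, the random center of an iterated penalty can be treated as one more coordinate of an empirical process. We then never compare empirical and population norms of the iterates.

Third, Cauchy–Schwarz in the energy norm *of the oracle point* controls the one-step strong error at the *selected* point. This replaces the variational source inequality, together with its interpolation and weighted Young steps.

The paper makes the following contributions.

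- We prove a deterministic guarantee with explicit constants (Theorem 3.1). It derives error bounds from approximate optimality, and it uses no source condition.
- We deduce all four rate theorems of TS as one statement (Theorem 3.5), without using any of their lemmas.
- We remove one of the two source conditions from their asymptotic normality result (Corollary 3.6).

Section 2 gives the setting, Section 3 states the results, and Section 4 concludes. The appendices contain complete proofs.

### 1.1 Related Work

**Regularized conditional moment estimators.** The tuning rule, noise levels, rates and choice of comparators are due to TS, whose proof is the only earlier one we know. Dikkala et al. (2020) developed the localized analysis of adversarial losses. Bennett et al. (2023) analyzed TRAE with known smoothness, and our inequality (13) is a two-sided variant of their excess-loss comparison. Shen et al. (2026) extend their analysis to equations without solutions. Our treatment of the estimated operator condenses arguments of Li et al. (2024) and TS, and the likelihood argument is classical (van de Geer, 2000).

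**Deterministic regularization.** The discrepancy principle originates with Morozov (1966). Hofmann and Mathé (2012) and Anzengruber et al. (2014) study it on geometric grids. The energy norm is a standard device for Tikhonov regularization over subspaces (Groetsch, 1984), and spectral splitting is standard for iterated methods (Engl et al., 1996). For one step, our squared bias is the defect of the Tikhonov functional, which Hofmann et al. (2018) use as a smoothness measure and relate to variational inequalities. We view the iterates as inexact proximal steps, in the spirit of Rockafellar (1976). Our contribution is to reduce the four statistical procedures to a single calculation of this classical kind.

## 2 Preliminaries

**Problem formulation.** The data are independent copies of $W$, and $X,Z$ are functions of $W$. Given closed subspaces $\tilde{\mathcal H}\subset L_2(X)$ and $\tilde{\mathcal Q}\subset L_2(Z)$, define $\mathcal T:\tilde{\mathcal H}\to\tilde{\mathcal Q}$ by $\langle\mathcal Th,f\rangle=\mathbb E[h(X)f(Z)]$. Then $\|\mathcal T\|\le1$. A known linear map $f\mapsto m(W;f)$ determines $r_0\in\tilde{\mathcal Q}$ through $\mathbb E[m(W;f)]=\langle r_0,f\rangle$. Estimators take values in a class $\mathcal H\subset\tilde{\mathcal H}$, which need not be convex.

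**Assumption 2.1 (Realizability).** The equation $\mathcal Th=r_0$ is solvable, and its minimum-norm solution $h_0$ belongs to $\mathcal H$.

**Assumption 2.2 (Source condition).** $h_0=(\mathcal T^*\mathcal T)^{\beta/2}w_0$ for some $\beta>0$ and $w_0\in\tilde{\mathcal H}$.

The strong error of $h$ is $\|h-h_0\|$ and its weak error is $\|\mathcal T(h-h_0)\|$. We write $L(h)=\|\mathcal T(h-h_0)\|^2$.

**The energy norm.** For $\lambda>0$, set
$$
\langle u,v\rangle_\lambda=\langle\mathcal Tu,\mathcal Tv\rangle+\lambda\langle u,v\rangle,\qquad R_\lambda=\lambda(\mathcal T^*\mathcal T+\lambda I)^{-1}.
$$
The operator $R_\lambda$ is a positive contraction, and
$$
\langle u,R_\lambda v\rangle_\lambda=\lambda\langle u,v\rangle. \tag{1}
$$
Completing the square with (1) gives
$$
L(h)+\lambda\|h-h'\|^2=\|h-h_0-R_\lambda(h'-h_0)\|_\lambda^2+\text{a term free of }h. \tag{2}
$$
The population Tikhonov iteration starts at zero and minimizes (2) over $\tilde{\mathcal H}$, with $h'$ the previous iterate. Its iterates are therefore $h^*_{j,\lambda}=h_0-R_\lambda^jh_0$. Let $P_\tau$ denote the spectral projection of $\mathcal T^*\mathcal T$ on $[0,\tau]$.

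**Notation.** Unsubscripted norms are population $L_2$ norms. We write $\mathbb E_n$ for a sample average, with $n\ge2$, and $\Delta_n=\mathbb E_n-\mathbb E$. Fitted functions are held fixed inside $\mathbb E$ and $\|\cdot\|$. For a class $\mathcal V$ and Rademacher signs $\epsilon_i$, let
$$
\mathfrak R_n(r;\mathcal V)=\mathbb E\sup\Big\{\Big|\frac1n\sum_{i=1}^n\epsilon_iu(W_i)\Big|:\ u=a(v-v'),\ a\in[0,1],\ v,v'\in\mathcal V,\ \|u\|\le r\Big\}.
$$
As in TS, $\delta$ *bounds the critical radius* of $\mathcal V$ if $\mathfrak R_n(\delta;\mathcal V)\le\delta^2$. Rescaling then gives $\mathfrak R_n(r;\mathcal V)\le r\delta$ for $r\ge\delta$. We keep the conventions of TS that empirical optimizers exist and that optimizers and suprema are measurable.

## 3 Adaptive Regularization via the Energy Norm

### 3.1 A Deterministic Guarantee for the Discrepancy Rule

Fix an integer $t\ge1$ and an empirical loss $L_n$. For each $\lambda$, let $\hat h^{(0)}=0$ and
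$$
\hat h^{(j)}\in\arg\min_{h\in\mathcal H}\big\{L_n(h)+\lambda\mathbb E_n[(h-\hat h^{(j-1)})^2]\big\},\qquad j=1,\dots,t. \tag{3}
$$
The candidate is $\hat h_\lambda=\hat h^{(t)}$. For a fixed $\rho\in[1/2,1)$, the grid is
$$
\Lambda_n=\{2\rho^k:0\le k\le K_n\},\qquad K_n=\lceil\log(2n^2)/\log(1/\rho)\rceil.
$$
Its last point is at most $n^{-2}$. Given a discrepancy $D_n\ge0$ and a noise level $A_n$, the rule *accepts* $\lambda$ if $D_n(\hat h_\lambda)\le\frac32A_n(\lambda)$. It returns the largest accepted grid point $\lambda_{\rm dp}$, or the last grid point if none is accepted. Write $\hat h=\hat h_{\lambda_{\rm dp}}$.

We compare the fits with deterministic functions $\bar h^{(j)}$, where $\bar h^{(0)}=0$. In the *one-step case*, $t=1$ and $\bar h^{(1)}=h_0$. In the *iterative case*, $\bar h^{(j)}=h^*_{j,\lambda}$. Put $e_j=\hat h^{(j)}-\bar h^{(j)}$, so that $e_0=0$.

**Theorem 3.1 (Deterministic guarantee).** *Let $\mu\in\Lambda_n$ and $\omega\ge0$. Let $\sigma_\lambda\ge0$ and $\eta_\lambda=A_n(\lambda)^{1/2}$ be nonincreasing on $\Lambda_n\cap[\mu,2]$. Assume that each $\lambda$ in this set satisfies the following.*

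*(i) The fits are approximately optimal: for $j=1,\dots,t$,*
$$
\begin{aligned}
L(\hat h^{(j)})+\lambda\|\hat h^{(j)}-\hat h^{(j-1)}\|^2
&\le L(\bar h^{(j)})+\lambda\|\bar h^{(j)}-\hat h^{(j-1)}\|^2\\
&\quad+\sigma_\lambda\big(\|e_j\|_\lambda+\|e_{j-1}\|_\lambda+\sigma_\lambda\big).
\end{aligned}
$$

*(ii) The discrepancy estimates the weak error: $|D_n(\hat h_\lambda)^{1/2}-L(\hat h_\lambda)^{1/2}|\le\omega$.*

*(iii) The noise level dominates both errors: $2^{t+1}\sigma_\lambda+\omega\le\eta_\lambda/5$.*

*Assume also that the bias at $\mu$ satisfies*
$$
\|R_\mu^th_0\|_\mu\le\eta_\mu/2. \tag{4}
$$
*Then $\mu$ is accepted, $\|\mathcal T(\hat h-h_0)\|\le\frac32\eta_\mu$, and, for every $\tau>0$,*
$$
\|\hat h-h_0\|\le
\begin{cases}
3\eta_\mu/\sqrt\mu&\text{in the one-step case},\\[2pt]
2^{t+1}\sigma_\mu/\sqrt\mu+\|P_\tau h_0\|+\frac32\eta_\mu/\sqrt\tau&\text{in the iterative case}.
\end{cases}
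$$

The proof is in Appendix A. We call $\mu$ the oracle point. For the applications, fix $\xi\in(0,1)$ and put $\delta_{n,\xi}=\sqrt{\log\{t(K_n+1)/\xi\}/n}$, which is at least $n^{-1/2}$.

### 3.2 The Regularized DeepIV Estimator

Here $\tilde{\mathcal Q}=L_2(Z)$ and $r_0=\mathbb E[Y\mid Z]$. RDIV uses three independent samples of size $n$. The preliminary sample gives an estimate $\hat r$ of $r_0$ and the maximum likelihood estimate $\hat g\in\mathcal G$ of the conditional density $g_0$ of $X$ given $Z$. Let $\mathcal T_gh=\int h(x)g(x\mid\cdot)\,dx$, where $dx$ is a common dominating measure, and let $\hat{\mathcal T}=\mathcal T_{\hat g}$. The fitting and calibration samples give, respectively,
$$
L_n(h)=\mathbb E_n[(Y-\hat{\mathcal T}h)^2],\qquad D_n(h)=\mathbb E_{n,\rm cal}[(\hat r-\hat{\mathcal T}h)^2].
$$

**Assumption 3.2 (RDIV).**

- The class $\mathcal G$ consists of conditional densities bounded by $C_G$, and it contains $g_0\ge c_0>0$.
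- The outcome $Y$, the estimate $\hat r$ and all $h\in\mathcal H$ are bounded by $B$ in absolute value.
- With probability at least $1-\xi/2$, $\|\hat r-r_0\|\le\delta_{n,r}$.
- $\delta_{n,\mathcal G}$ bounds the critical radius of $\mathcal G_0=\{\sqrt{(g+g_0)/(2g_0)}:g\in\mathcal G\}$, and $\delta_{n,\mathcal H}$ bounds those of $\mathcal H$ and every $\mathcal T_g\mathcal H$.

For RDIV, set $\bar\delta_n=\delta_{n,\mathcal G}+\delta_{n,\mathcal H}+\delta_{n,\xi}$ and $\bar\nu_n=\delta_{n,\mathcal G}+\delta_{n,r}+\delta_{n,\xi}$.

### 3.3 The Tikhonov Regularized Adversarial Estimator

TRAE uses one sample and a test class $\mathcal F\subset\tilde{\mathcal Q}$:
$$
D_n(h)=L_n(h)=\sup_{f\in\mathcal F}\mathbb E_n\psi(h,f),\qquad\psi(h,f)=2m(W;f)-2h(X)f(Z)-f(Z)^2.
$$

**Assumption 3.3 (TRAE).**

- For every $h\in\mathcal H$, the function $f_h=\mathcal T(h_0-h)$ lies in $\mathcal F$.
- The classes $\mathcal H$, $\mathcal F$ and $m\circ\mathcal F=\{m(\cdot;f):f\in\mathcal F\}$ are uniformly bounded by $B$.
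- $\tilde\delta_n$ bounds the critical radii of these classes and of $\mathcal H\cdot\mathcal F=\{hf:h\in\mathcal H,f\in\mathcal F\}$.
- $\|m(W;f)\|\le C_m\|f\|$ for $f\in\mathcal F$. In the iterative case, this also holds for $f\in\mathcal F-\mathcal F$.

For TRAE, set $\bar\delta_n=\bar\nu_n=\tilde\delta_n+\delta_{n,\xi}$.

### 3.4 Adaptive Rates for the One-Step and Iterative Estimators

The next proposition contains all of the probability needed for the rates.

**Proposition 3.4.** *Suppose that Assumption 2.1 holds, together with Assumption 3.2 for RDIV or Assumption 3.3 for TRAE. Fix $\mu\in\Lambda_n$ such that $\bar h^{(1)},\dots,\bar h^{(t)}\in\mathcal H$ at every grid point $\lambda\ge\mu$. With probability at least $1-\xi$, conditions (i) and (ii) hold at all these points with*
$$
\omega=C_0\bar\nu_n,\qquad
\sigma_\lambda=\begin{cases}C_0\bar\delta_n&\text{for one-step TRAE},\\ C_0\bar\delta_n/\sqrt\lambda&\text{for the other three estimators}.\end{cases}
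$$
*The constant $C_0\ge1$ depends only on $B$ and on $C_G/c_0$ or $C_m$.*

**Noise calibration.** The table lists the noise levels of TS and defines $s_n$. The multiplier $\gamma_t$ is their $a_t$ or $b_t$. For TRAE we put $\nu_n=\delta_n$.

| Estimator | $A_n(\lambda)$ | $s_n$ | Theorem in TS |
|---|---|---|---|
| One-step RDIV | $s_n/\lambda+\nu_n^2$ | $\delta_n^2$ | 3.7 |
| Iterative RDIV | $s_n/\lambda+\nu_n^2$ | $\gamma_t\delta_n^2$ | 3.10 |
| One-step TRAE | $\delta_n^2$ | $0$ | 3.15 |
| Iterative TRAE | $\min\{\lambda,s_n/\lambda\}+\delta_n^2$ | $\gamma_t\delta_n^2$ | 3.19 |

As in TS, these scales are the statistical bounds inflated by fixed constants that do not depend on $\beta$ or $w_0$. It suffices that
$$
\nu_n\ge25C_0\bar\nu_n\qquad\text{and, except for one-step TRAE,}\qquad\sqrt{s_n}\ge25\cdot2^tC_0\bar\delta_n. \tag{5}
$$
Define
$$
p=\min\{\beta+1,2t\},\qquad\varepsilon_n=s_n^{p/(p+1)}+\nu_n^2,\qquad\bar\lambda=\max\{s_n^{1/(p+1)},\nu_n^{2/p}\}.
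$$
Fix any $c\in(0,1]$ with $4c^p\|w_0\|^2\le1$. Let $\mu$ be the largest grid point not exceeding $c\bar\lambda$, when there is one. The proof uses $\mu$ only when $\varepsilon_n\le1$, and it is then the oracle point of TS.

**Theorem 3.5 (Adaptive rates).** *Suppose that Assumptions 2.1 and 2.2, the estimator's Assumption 3.2 or 3.3, and (5) hold. In the iterative case, suppose also that $h^*_{j,\lambda}\in\mathcal H$ for $1\le j\le t$ and all grid points $\lambda\ge\mu$. For every $n\ge2$, with probability at least $1-\xi$,*
$$
\|\mathcal T(\hat h-h_0)\|^2\le C\varepsilon_n,\qquad
\|\hat h-h_0\|^2\le C\begin{cases}\varepsilon_n^{(p-1)/p}&\text{(one-step)},\\[2pt] s_n^{(p-1)/(p+1)}+\varepsilon_n^{\beta/(\beta+1)}&\text{(iterative)},\end{cases}
$$
*where $C$ depends only on $t,\beta,\|w_0\|,c$ and $B$. In the one-step case with $h_0=0$, both squared errors are at most $\delta_n^2$.*

This recovers each rate theorem of TS. For RDIV, these are their bounds for arbitrary $\nu_n$, including the saturated range $\beta>2t-1$. For one-step TRAE, the bounds are of order $\delta_n^2$ and $\delta_n^{2(p-1)/p}$. For iterative TRAE we may assume $s_n\le1$, since the errors are bounded. Then $\varepsilon_n=O(s_n^{p/(p+1)})$, and $p\beta/(\beta+1)\ge p-1$ gives their orders $s_n^{p/(p+1)}$ and $s_n^{(p-1)/(p+1)}$.

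### 3.5 Application to Doubly Robust Estimation

Let $\theta_0=\mathbb E[\tilde m(W;h_0)]$, where $\tilde m$ is linear in $h$ and $\mathbb E[\tilde m(W;h)]=\langle a_0,h\rangle$. The dual problem $\mathcal T^*q=a_0$ exchanges the roles of $X$ and $Z$. Denote its minimum-norm solution by $q_0$ and its hypothesis class by $\mathcal Q$. Let $\hat h,\hat q$ be the adaptive one-step TRAE fits, and define
$$
S(h,q)=\tilde m(W;h)+m(W;q)-h(X)q(Z).
$$
The estimator $\hat\theta$ averages $S(\hat h,\hat q)$ over an independent sample of size $n$.

**Corollary 3.6.** *Suppose that both problems satisfy Assumptions 2.1 and 3.3 and (5), with a common $\delta_n$ and confidence parameters $\xi_n\to0$. Suppose that one of them satisfies Assumption 2.2, and that $\delta_n=o(n^{-p/(4p-2)})$ for $p=\min\{\beta+1,2\}$. Assume that $h\mapsto\tilde m(W;h)$ on $\mathcal H$ and $q\mapsto m(W;q)$ on $\mathcal Q$ are continuous from $L_2$ to $L_2$, and that $V=\operatorname{Var}S(h_0,q_0)\in(0,\infty)$. Then, with $\Delta_n$ taken on the evaluation sample,*
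$$
\sqrt n(\hat\theta-\theta_0)=\sqrt n\,\Delta_nS(h_0,q_0)+o_p(1)\rightsquigarrow N(0,V).
$$

Corollary 3.20 of TS has the same rate requirement, but it assumes a source condition for both problems.

## 4 Conclusion

The adaptive rates rest on two properties: the fits nearly minimize the population objective, with an error measured in the energy norm, and the discrepancy estimates the weak error. The four estimators differ only in their comparators and in the sizes of these two errors. Theorem 3.1 applies to any other estimator with the same properties. Like the original analysis, ours takes a valid noise level as given and does not cover estimating it from the data.

## Appendix A. Proof of the Deterministic Guarantee

For $x,y,\sigma\ge0$,
$$
x^2\le2xy+\sigma(x+y+\sigma)\quad\Longrightarrow\quad x\le2y+2\sigma. \tag{6}
$$
Indeed, $x>2y+2\sigma$ would give $x^2>2xy+2\sigma x\ge2xy+\sigma(x+y+\sigma)$.

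*Proof of Theorem 3.1.* Acceptance means $D_n(\hat h_\lambda)^{1/2}\le\sqrt{3/2}\,\eta_\lambda$, and $\frac65<\sqrt{3/2}<\frac54$. In each case below we first show that $\mu$ is accepted. It follows that $\lambda_{\rm dp}\ge\mu$, so (ii) and (iii) give
$$
\|\mathcal T(\hat h-h_0)\|\le(\tfrac54+\tfrac15)\eta_{\lambda_{\rm dp}}\le\tfrac32\eta_\mu. \tag{7}
$$

**One-step case.** With $e=\hat h_\lambda-h_0$, condition (i) gives
$$
\|e\|_\lambda^2\le2\lambda|\langle e,h_0\rangle|+\sigma_\lambda(\|e\|_\lambda+\sigma_\lambda). \tag{8}
$$
By (1), Cauchy–Schwarz and (4),
$$
\mu|\langle e,h_0\rangle|=|\langle e,R_\mu h_0\rangle_\mu|\le\tfrac12\eta_\mu\|e\|_\mu. \tag{9}
$$
At $\lambda=\mu$, these two inequalities and (6) give $\|e\|_\mu\le\eta_\mu+2\sigma_\mu$. Hence $D_n(\hat h_\mu)^{1/2}\le\eta_\mu+2\sigma_\mu+\omega\le\frac65\eta_\mu$, and $\mu$ is accepted.

Now take $\lambda=\lambda_{\rm dp}$. Using $2\sigma_\lambda\|e\|_\lambda\le\|e\|_\lambda^2+\sigma_\lambda^2$ in (8) gives
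$$
\lambda\|e\|^2\le4\lambda|\langle e,h_0\rangle|+3\sigma_\lambda^2.
$$
Multiply by $\mu/\lambda\le1$, apply (9), and add the square of (7):
$$
\|e\|_\mu^2\le2\eta_\mu\|e\|_\mu+3\sigma_\mu^2+\tfrac94\eta_\mu^2\le2\eta_\mu\|e\|_\mu+3\eta_\mu^2.
$$
Therefore $\sqrt\mu\,\|e\|\le\|e\|_\mu\le3\eta_\mu$.

**Iterative case.** We have $h_0+R_\lambda(\hat h^{(j-1)}-h_0)=\bar h^{(j)}+R_\lambda e_{j-1}$. By (2) and (1), the two objectives in (i) therefore differ by
$$
\|e_j-R_\lambda e_{j-1}\|_\lambda^2-\|R_\lambda e_{j-1}\|_\lambda^2=\|e_j\|_\lambda^2-2\lambda\langle e_j,e_{j-1}\rangle.
$$
Since $\lambda\langle e_j,e_{j-1}\rangle\le\|e_j\|_\lambda\|e_{j-1}\|_\lambda$, (6) gives $\|e_j\|_\lambda\le2\|e_{j-1}\|_\lambda+2\sigma_\lambda$. Starting from $e_0=0$, we obtain $\|e_t\|_\lambda\le2^{t+1}\sigma_\lambda$.

Write $\hat h_\lambda-h_0=e_t-b_\lambda$ with $b_\lambda=R_\lambda^th_0$. Conditions (ii) and (iii) yield
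$$
\big|D_n(\hat h_\lambda)^{1/2}-\|\mathcal Tb_\lambda\|\big|\le\eta_\lambda/5.
$$
Thus $\mu$ is accepted by (4), and $\|\mathcal Tb_\lambda\|\le\frac32\eta_\mu$ at $\lambda=\lambda_{\rm dp}$. The contraction $R_\lambda$ commutes with $P_\tau$, so at this point
$$
\|b_\lambda\|\le\|P_\tau b_\lambda\|+\|\mathcal Tb_\lambda\|/\sqrt\tau\le\|P_\tau h_0\|+\tfrac32\eta_\mu/\sqrt\tau.
$$
Adding $\|e_t\|\le2^{t+1}\sigma_\mu/\sqrt\mu$ completes the proof. ∎

## Appendix B. Proofs for RDIV and TRAE

We use a version of the localization lemma of Foster and Syrgkanis (2023, Lemma 14), which TS also use. We include its standard proof to fix the failure probability.

**Lemma B.1 (Localization).** *Let $\mathcal V_1,\dots,\mathcal V_d$, with $d\le3$, be uniformly bounded by $M\ge1$, and let $\delta\ge\delta_{n,\xi}$ bound their critical radii. Let $\phi(w,\cdot)$ be $M'$-Lipschitz on $[-M,M]^d$, and fix a center $v^*\in\prod_k\mathcal V_k$. With probability at least $1-\xi/\{16t(K_n+1)\}$, every $v\in\prod_k\mathcal V_k$ satisfies*
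$$
\big|\Delta_n[\phi(W,v(W))-\phi(W,v^*(W))]\big|\le C\delta\Big(\sum_k\|v_k-v_k^*\|+\delta\Big),
$$
*where $C$ depends only on $M$ and $M'$.*

*Proof.* For $r\ge\delta$, let $U_r$ be the supremum of the left side over $\sum_k\|v_k-v_k^*\|\le r$. The contraction inequality of Maurer (2016) states that, for $M'$-Lipschitz maps $\phi_i$ and any class of vector-valued functions $u$,
$$
\mathbb E_\epsilon\sup_u\sum_i\epsilon_i\phi_i(u(w_i))\le\sqrt2M'\,\mathbb E_\epsilon\sup_u\sum_{i,k}\epsilon_{ik}u_k(w_i).
$$
Symmetrize and apply it to $u=v-v^*$. The absolute value costs a factor of two, since $v^*$ is in the index set. This gives $\mathbb EU_r\le C\sum_k\mathfrak R_n(r;\mathcal V_k)\le Cr\delta$.

For functions bounded by $b$ with $L_2$ norms at most $s$, Talagrand's inequality (Bousquet, 2002) bounds $U=\sup_f|\Delta_nf|$ by $C(\mathbb EU+s\sqrt{y/n}+by/n)$ with probability at least $1-e^{-y}$. Taking $y=4n\delta^2$ gives $U_r\le Cr\delta$.

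Use this bound at $r=6M2^k\delta$ for $0\le k\le K_n$. The last radius exceeds $6M$, so we can assign to each $v$ the smallest radius that contains it. This proves the inequality. Since $K_n+1\ge4$, the total failure probability $(K_n+1)e^{-4n\delta^2}$ is at most the stated one. ∎

We also use the following fact, valid for $a,b\ge0$ and $\kappa>0$:
$$
|a^2-b^2|\le\kappa(b+\kappa)\quad\Longrightarrow\quad|a-b|\le2\kappa. \tag{10}
$$
Otherwise $a+b\ge\max\{b,\kappa\}$, and $|a^2-b^2|>2\kappa(a+b)\ge\kappa(b+\kappa)$.

*Proof of Proposition 3.4.* Constants here depend only on $B$, $C_G/c_0$ and $C_m$. For each loss, we prove (ii) and show that a fixed comparator $\bar h\in\mathcal H$ satisfies
$$
L(h)-L(\bar h)\le L_n(h)-L_n(\bar h)+C\bar\delta_n(\|h-\bar h\|+\bar\delta_n)\qquad\text{for all }h\in\mathcal H. \tag{11}
$$
For one-step TRAE, we prove (11) with $\|\mathcal T(h-\bar h)\|$ in place of $\|h-\bar h\|$. We then deduce (i) for all four estimators together.

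**The RDIV loss.** Let $\ell=\hat g/g_0\le C_G/c_0$ and $v=\sqrt{(1+\ell)/2}\in\mathcal G_0$. Since $v-1\ge\log v\ge\frac14\log\ell$, maximality of the likelihood gives $\mathbb E_n(v-1)\ge0$ on the preliminary sample. Also $\mathbb Ev^2=1$. Lemma B.1 for $\mathcal G_0$, centered at $1$ with $\delta=\delta_{n,\mathcal G}+\delta_{n,\xi}$, therefore gives
$$
\tfrac12\|v-1\|^2=-\mathbb E(v-1)\le\Delta_n(v-1)\le C\delta(\|v-1\|+\delta).
$$
Hence $\|\ell-1\|=2\|v^2-1\|\le C\delta$. The identity $\hat{\mathcal T}u=\mathbb E[\ell u\mid Z]$ now gives
$$
\|\hat{\mathcal T}u\|\le C\|u\|,\qquad\sup_{h\in\mathcal H}\|(\hat{\mathcal T}-\mathcal T)h\|\le C\delta. \tag{12}
$$
Put $u=h-\bar h$ and $\hat L(h)=\mathbb E[(Y-\hat{\mathcal T}h)^2]$. Factoring the differences of squares and conditioning on $Z$,
$$
\hat L(h)-\hat L(\bar h)=\mathbb E\big[u\,\ell\,\{\hat{\mathcal T}(h+\bar h)-2r_0\}\big],\qquad
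L(h)-L(\bar h)=\mathbb E\big[u\,\{\mathcal T(h+\bar h)-2r_0\}\big].
$$
The two factors multiplying $u$ differ in $L_2$ by at most $4B\|\ell-1\|+\|(\hat{\mathcal T}-\mathcal T)(h+\bar h)\|\le C\delta$. The two increments thus differ by at most $C\delta\|u\|$.

Condition on the preliminary sample, and apply Lemma B.1 to the squared loss on $\hat{\mathcal T}\mathcal H$, centered at $\hat{\mathcal T}\bar h$. The increments of $L_n$ and $\hat L$ differ by at most $C\bar\delta_n(\|\hat{\mathcal T}u\|+\bar\delta_n)$. Together with (12), this proves (11).

For (ii), condition also on the fitting sample. The function $f=\hat r-\hat{\mathcal T}\hat h_\lambda$ is then fixed and bounded, and $\mathfrak R_n(r;\{0,f\})\le r/\sqrt n$. Lemma B.1 on the calibration sample gives
$$
|D_n(\hat h_\lambda)-\|f\|^2|\le C\delta_{n,\xi}(\|f\|+\delta_{n,\xi}).
$$
By (10), $D_n(\hat h_\lambda)^{1/2}$ is within $C\delta_{n,\xi}$ of $\|f\|$. By (12), $\|f\|$ is within $\delta_{n,r}+C\delta$ of $L(\hat h_\lambda)^{1/2}$. This proves (ii).

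**The TRAE loss.** Completing the square gives $\mathbb E\psi(h,f)=L(h)-\|f-f_h\|^2$. Put $\bar f=f_{\bar h}$ and $G=\Delta_n\psi(\bar h,\bar f)$.

The score $\psi$ is Lipschitz in the coordinates $(m(W;f),hf,f)$. Apply Lemma B.1 centered at $(m(W;\bar f),\bar h\bar f,\bar f)$. Mean-square continuity and $hf-\bar h\bar f=h(f-\bar f)+(h-\bar h)\bar f$ give, with $\kappa=C\bar\delta_n$,
$$
|\Delta_n\psi(h,f)-G|\le\kappa\big(\|f-\bar f\|+\|(h-\bar h)\bar f\|+\kappa\big)\qquad\text{for all }h\in\mathcal H,\ f\in\mathcal F.
$$
When $\bar h=h_0$ we have $\bar f=0$, so continuity on differences is not needed.

Now use $\|f-\bar f\|\le\|f-f_h\|+\|\mathcal T(h-\bar h)\|$. Bound the supremum defining $L_n(h)$ from below by taking $f=f_h$, and from above by using $\kappa x-x^2\le\kappa^2$ at $x=\|f-f_h\|$. The result is
$$
|L_n(h)-L(h)-G|\le\kappa\big(\|\mathcal T(h-\bar h)\|+\|(h-\bar h)\bar f\|+2\kappa\big). \tag{13}
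$$
Applying (13) at $h$ and at $\bar h$ eliminates $G$ and gives (11). When $\bar h=h_0$, it gives the sharper form of (11).

For (ii), take $\bar h=h_0$, so that $\bar f=0$ and $G=0$. Then (13) reads $|L_n-L|\le\kappa(L^{1/2}+2\kappa)$ on $\mathcal H$. We have $L_n\ge0$ because $0=f_{h_0}\in\mathcal F$, so (10) proves (ii).

**The penalty.** Fix $j$ and $\lambda$. The function $(h-h')^2-(\bar h^{(j)}-h')^2$ is Lipschitz in $(h,h')$ and vanishes at $(\bar h^{(j)},\bar h^{(j-1)})$. Apply Lemma B.1 with this center on $\mathcal H\times\mathcal H$, or on $\mathcal H\times\{0\}$ when $j=1$. Evaluating at the fitted pair gives
$$
\big|\Delta_n[(\hat h^{(j)}-\hat h^{(j-1)})^2-(\bar h^{(j)}-\hat h^{(j-1)})^2]\big|\le C\bar\delta_n(\|e_j\|+\|e_{j-1}\|+\bar\delta_n).
$$
Multiply by $\lambda$, and combine with (11) at $\bar h=\bar h^{(j)}$ and with empirical optimality in (3). The objective on the left of (i) exceeds the one on the right by at most
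$$
C\bar\delta_n(\|e_j\|+\bar\delta_n)+C\lambda\bar\delta_n(\|e_j\|+\|e_{j-1}\|+\bar\delta_n).
$$
For one-step TRAE, the first $\|e_j\|$ is replaced by $\|\mathcal Te_j\|$. Since $\lambda\le2$, condition (i) follows from
$$
\|e\|\le\|e\|_\lambda/\sqrt\lambda,\qquad\|\mathcal Te\|\le\|e\|_\lambda,\qquad\lambda\|e\|\le\sqrt2\,\|e\|_\lambda.
$$

We applied Lemma B.1 at most $4t(K_n+1)$ times. Including the event for $\hat r$, the total failure probability is at most $\xi/4+\xi/2$. ∎

## Appendix C. Proofs of the Rates and of Asymptotic Normality

*Proof of Theorem 3.5.* Both squared errors are at most $4B^2$, so we may assume that $\varepsilon_n$ is below a small constant depending on $c$ and $p$. Since $\varepsilon_n\ge\nu_n^2\ge1/n$, we then have $n\ge1/c$ and $1/n\le\bar\lambda\le1$. Thus $\mu$ exists and $c\bar\lambda/2\le\mu\le c\bar\lambda$. Because $p>1$ and $s_n$ is small, we also have $\mu\ge\sqrt{s_n}$.

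Consequently, $A_n(\lambda)=s_n/\lambda+\nu_n^2$ on $[\mu,2]$ in every row of the table. This function is nonincreasing, and
$$
\bar\lambda^p\le A_n(\mu)\le3\bar\lambda^p/c,\qquad\bar\lambda^p\le\varepsilon_n.
$$
Proposition 3.4 gives conditions (i) and (ii), and (5) gives (iii).

To verify (4), use (1) and $p-1=\min\{\beta,2t-1\}$:
$$
\begin{aligned}
\|R_\mu^th_0\|_\mu^2&=\mu\big\langle w_0,(\mathcal T^*\mathcal T)^\beta R_\mu^{2t-1}w_0\big\rangle
\le\mu\|w_0\|^2\sup_{0\le x\le1}\Big(\frac{x\mu}{x+\mu}\Big)^{p-1}\\
&\le\|w_0\|^2\mu^p\le\tfrac14\bar\lambda^p\le\tfrac14A_n(\mu).
\end{aligned}
$$

Theorem 3.1 now gives the weak bound. In the one-step case, the squared strong error is at most $9A_n(\mu)/\mu\le C\bar\lambda^{p-1}\le C\varepsilon_n^{(p-1)/p}$. In the iterative case,
$$
(2^{t+1}\sigma_\mu)^2/\mu\le s_n/\mu^2\le Cs_n^{(p-1)/(p+1)},\qquad\|P_\tau h_0\|^2\le\|w_0\|^2\tau^\beta,
$$
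and the choice $\tau=\varepsilon_n^{1/(\beta+1)}$ gives the strong bound.

Finally, if $h_0=0$ in the one-step case, apply Proposition 3.4 and Theorem 3.1 with $\mu=2$ instead. The rule selects $\lambda=2$, where (8) and (6) give $\|\hat h\|_\lambda\le2\sigma_\lambda\le\delta_n$. ∎

*Proof of Corollary 3.6.* We first show that no source condition is needed for consistency or for the weak rate. The minimum-norm solution is orthogonal to $\ker\mathcal T$. By (1) and dominated convergence for the spectral measure,
$$
\|R_\mu h_0\|_\mu^2=\mu\langle h_0,R_\mu h_0\rangle=o(\mu)\qquad\text{as }\mu\to0.
$$
Fix $k\ge1$, and let $\mu$ be the largest grid point not exceeding $k\delta_n^2$. For large $n$, we have $\mu\ge k\delta_n^2/2$, and (4) holds with $\eta_\mu=\delta_n$. Proposition 3.4 and Theorem 3.1 then give, with probability at least $1-\xi_n$,
$$
\|\mathcal T(\hat h-h_0)\|\le\tfrac32\delta_n,\qquad\|\hat h-h_0\|^2\le18/k.
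$$
Since $k$ is arbitrary, $\hat h$ has strong error $o_p(1)$ and weak error $O_p(\delta_n)$. The same holds for $\hat q$.

The rest is the usual debiasing argument (Bennett et al., 2023). The primal and dual equations give
$$
\mathbb ES(\hat h,\hat q)-\theta_0=-\langle\mathcal T(\hat h-h_0),\hat q-q_0\rangle=-\langle\hat h-h_0,\mathcal T^*(\hat q-q_0)\rangle.
$$
Bound this by the strong error of the fit that has a source condition, times the weak error of the other fit. By Theorem 3.5, it is $O_p(\delta_n^{2-1/p})=o_p(n^{-1/2})$.

Consistency, continuity and boundedness give $\|S(\hat h,\hat q)-S(h_0,q_0)\|=o_p(1)$. Chebyshev's inequality, conditional on the fits, yields $\sqrt n\,\Delta_n[S(\hat h,\hat q)-S(h_0,q_0)]=o_p(1)$. This proves the expansion, and the central limit theorem gives the limit. ∎
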